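# Identifying Reversible Languages from Positive Data under Unknown Codes of Unbounded Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal{C}(\mathcal{R}ev_k,\mathcal{X})$ consist of the images of $k$-reversible languages under the finite codes in a class $\mathcal{X}$. We ask when this class is identifiable from positive data in polynomial time and data. We introduce the *order* of a code, which measures how reliably four coded strings $uv,uv',u'v,u'v'$ reveal a boundary between codewords. For fixed $k$ and $s$, one algorithm identifies the images under all codes of order at most $s$, with no bound on the number or the lengths of the codewords. The worst-case number of examples that determine a target with $m$ transitions is $\Theta(m^D)$, where $D=(s+1)\max\{k+1,2\}$. We also prove two converses. For a hereditary class of bifix codes, identification in polynomial time and data is possible iff the order is bounded, and iff the class omits a member of one explicit sequence of codes. For a hereditary class that contains the four-word free bases and is closed under composition and addition of new symbols, it is possible iff all its codes have order 0. The alphabet is part of the input, and these lower bounds use growing alphabets.

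## 1 Introduction

Gold [7] proved that positive examples alone do not suffice to identify all regular languages in the limit. Angluin [1] found a large family for which they do suffice: for each fixed $k$, the class $\mathcal{R}ev_k$ of $k$-reversible languages.

There are two common ways to require that identification be efficient. Yokomori [15] bounds the update time and the number of implicit errors of prediction. De la Higuera [5] bounds the running time and the size of a sample that guarantees success. The first requirement already fails for $\mathcal{R}ev_0$ (Remark 1), so we use the second, and call it *efficient identification*.

Often the learner does not see the symbols of the underlying language. Each symbol is spelled by a word of an unknown code, and the boundaries are not shown. Yokomori's strictly deterministic automata [15] are of this kind, and other special codes are treated in [6] and [13]. Wakatsuki, Tomita and Yamada [14] studied in general the class $\mathcal{C}(\mathcal{L},\mathcal{X})$ of languages in $\mathcal{L}$ spelled by codes in $\mathcal{X}$. Their algorithm needs a coarsest code factorizing the target. Their polynomial bounds concern strict prefix and strict suffix codes, which have no more words than the alphabet has symbols. They also pointed out that the identifiability result of Kobayashi and Yokomori [11] on coded reversible languages came without an algorithm or a complexity bound.

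In this paper we ask which unknown codes can be handled efficiently when the number of codewords is unlimited. The answer is related to a test from linguistics: Greenberg [9] took a *square* of expressions $uv,uv',u'v,u'v'$ as evidence for a boundary between units. We say that a code has *order* 0 if this test is always right, up to shifting the boundary across common material. It has order at most $s$ if the test is right whenever $s$ further binary choices lie between the two halves. Let $\mathcal{G}_s$ be the class of these codes. For fixed $k$ and $s$ we prove the following.

1. $\mathcal{C}(\mathcal{R}ev_k,\mathcal{G}_s)$ is efficiently identifiable, although coarsest codes need not exist (Theorem 1). The number of examples that determine a target has the exact exponent $(s+1)\max\{k+1,2\}$ (Theorem 2).
2. For hereditary classes of bifix codes, bounded order is necessary and sufficient, and a single sequence of codes is the only obstruction (Theorem 3).
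3. Among hereditary classes that contain the four-word free bases and are closed under composition and addition of new symbols, $\mathcal{G}_0$ is the greatest one allowing efficient identification (Theorem 4).
4. Efficiency survives a further encoding by an arbitrary unknown code with a fixed number of words, when the target is measured by its minimal automaton (Theorem 5).

The lower bounds in Theorems 2–4 use growing alphabets.

Several tools are borrowed. Our test sets follow the method of Karhumäki, Plandowski and Rytter [10], who use paths that deviate from canonical ones a bounded number of times. Completing the last corner of a box resembles the use of cube terms in [3]. Running a query learner on a sample is an idea of Goldman and Mathias [8].

## 2 Definitions

### 2.1 Basic Definitions and Notation

Alphabets are finite sets drawn from an infinite ordered supply of symbols, each of unit size. Strings are ordered by length and then lexicographically. This well-order is compatible with concatenation, and "least" refers to it. For a set $S$ of strings, $\mathrm{alph}(S)$ is the set of symbols occurring in $S$, and $\|S\|=\sum_{w\in S}(|w|+1)$. A *position* of $w$ is a factorization $w=w'w''$, the two ends included. DFA means deterministic finite automaton, and $F(\Sigma)$ is the free group on $\Sigma$.

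For strings $\omega,\omega'$, let $\lambda(\omega,\omega')$ be the pair left after deleting their longest common suffix. Let $\rho(\omega,\omega')$ be the pair left after deleting their longest common prefix.

All codes are finite. A *code* is a set $X=\varphi(\Gamma)$, where $\varphi:\Gamma^*\to\Sigma^*$ is an injective morphism, called a *coding morphism* for $X$. If $Y$ is a code over $\Gamma$, the code $\varphi(Y)$ is the *composition* of $X$ with $Y$. A *boundary* of $w\in X^*$ is a position $w=w'w''$ with $w',w''\in X^*$. A code is

- *bifix* if no codeword is a proper prefix or suffix of another;
- *strict prefix* (*strict suffix*) if its words have distinct first (last) symbols;
- a *free basis* if $\varphi$ extends to an injective morphism $F(\Gamma)\to F(\Sigma)$.

If $X$ is bifix and $w'w''\in X^*$, then $w'\in X^*$ iff $w''\in X^*$ [4].

By Angluin's characterization [1], a regular language $K$ is *$k$-reversible* iff

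$$\alpha_0\mu\gamma_0,\ \alpha_1\mu\gamma_0,\ \alpha_0\mu\gamma_1\in K\ \text{ and }\ |\mu|\ge k\quad\Longrightarrow\quad\alpha_1\mu\gamma_1\in K. \tag{1}$$

Let $\mathcal{SZ}$ be the class of languages accepted by DFAs with one final state in which each symbol labels at most one transition. Then $\mathcal{SZ}\subseteq\mathcal{R}ev_0\subseteq\mathcal{R}ev_1\subseteq\cdots$. All base classes in the examples of [14] lie between $\mathcal{SZ}$ and some $\mathcal{R}ev_k$.

The class $\mathcal{C}(\mathcal{L},\mathcal{X})$ consists of the languages $\varphi(K)$, where $K\in\mathcal{L}$, $K\subseteq\Gamma^*$, and $\varphi$ is a coding morphism on $\Gamma^*$ for a code in $\mathcal{X}$. Our classes of codes are closed under subsets, so this agrees with the definition in [14].

### 2.2 Identification from Positive Data in Polynomial Time and Data

The *size* of a regular language $L$ is $n\,|\mathrm{alph}(L)|$, where $n$ is the number of states of its minimal complete DFA over $\mathrm{alph}(L)$.

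**Definition 1.** (cf. de la Higuera [5]) A class $\mathcal{C}$ of regular languages is *efficiently identifiable* iff there is an algorithm with the following properties.

(1) Given a finite set $S$, it returns a DFA $M$ with $S\subseteq L(M)$, in time polynomial in $\|S\|$.

(2) Each $L\in\mathcal{C}$ has a *characteristic set*, that is, a finite $S_L\subseteq L$ such that $L(M)=L$ whenever $S_L\subseteq S\subseteq L$. Moreover, $\|S_L\|$ is polynomial in the size of $L$. □

**Lemma 1.** Suppose that $\mathcal{C}$ contains a finite language $L$, and also $L-\{w\}$ for every $w\in L$. Then $S_L=L$ for every algorithm having characteristic sets for all members of $\mathcal{C}$, regardless of its running time.

*Proof:* If $w\in L-S_L$, the input $L-\{w\}$ contains characteristic sets of both $L$ and $L-\{w\}$. The output would have to accept exactly each of them. □

**Proposition 1.** (Angluin [2]) There is a deterministic algorithm LSTAR that learns any regular $R\subseteq\Sigma^*$ from membership queries and counterexamples to its proposals. If the minimal complete DFA of $R$ has $n$ states, LSTAR proposes at most $n$ DFAs, each with at most $n$ states. Its time is polynomial in $n$, $|\Sigma|$ and the length of the longest counterexample. □

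**Remark 1.** Two elementary observations delimit the problem.

First, the codes must be restricted. We have $ab^*c\in\mathcal{SZ}$, and every finite subset of $ab^*c$ is a bifix code. Every code is the image of its base alphabet $\Gamma\in\mathcal{SZ}$. By Gold's argument [7], $\mathcal{C}(\mathcal{SZ},\mathcal{X})$ is not identifiable in the limit if $\mathcal{X}$ contains all bifix codes.

Second, no class containing $\mathcal{R}ev_0$ meets Yokomori's bound on implicit errors. Enumerate $\{a,b\}^n$ as $w_1,w_2,\ldots$. Each language $\{w_1w_1,\ldots,w_jw_j\}$ satisfies (1) with $k=0$, since either half determines a member. Present these languages in turn, each until it is conjectured. This forces $2^n-1$ implicit errors on strings of length $2n$, and the target may still be $\{a,b\}^*$. □

## 3 Language Classes Extended by Using Codes of Bounded Order

Throughout this section, $\varphi:\Gamma^*\to\Sigma^*$ is a coding morphism for $X$.

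**Definition 2.** A *square* in $X^*$ is a family of strings $u_iv_j\in X^*$ with $i,j\in\{0,1\}$. It is *resolved* iff there are $u'_0,u'_1,v'_0,v'_1\in X^*$ such that $u_iv_j=u'_iv'_j$ for all $i,j$. □

**Lemma 2.** For a square in $X^*$, let $\omega_{ij}=\varphi^{-1}(u_iv_j)$. The square is resolved iff

$$\omega_{00}\omega_{10}^{-1}=\omega_{01}\omega_{11}^{-1}\quad\text{in }F(\Gamma). \tag{2}$$

In that case $\omega_{ij}=\alpha_i\mu\gamma_j$ for some $\mu\in\Gamma^*$, where $(\alpha_0,\alpha_1)=\lambda(\omega_{00},\omega_{10})$ and $(\gamma_0,\gamma_1)=\rho(\omega_{00},\omega_{01})$.

*Proof:* Being resolved means that $\omega_{ij}=\sigma_i\tau_j$ for strings $\sigma_i,\tau_j\in\Gamma^*$. This implies (2). Conversely, if $\lambda(\omega,\omega')=(\alpha,\alpha')$, then $\alpha\alpha'^{-1}$ is the reduced form of $\omega\omega'^{-1}$. Thus (2) says that $\lambda(\omega_{0j},\omega_{1j})$ does not depend on $j$, which gives $\omega_{ij}=\alpha_i\tau_j$ for suitable $\tau_j$. The last assertion follows from $\lambda(\sigma_0\tau_0,\sigma_1\tau_0)=\lambda(\sigma_0,\sigma_1)$ and $\rho(\sigma_0\tau_0,\sigma_0\tau_1)=\rho(\tau_0,\tau_1)$. □

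**Definition 3.** A *$d$-box* is a sequence of pairs of strings $(x_1,y_1),\ldots,(x_d,y_d)$ with $x_i\ne y_i$ and $|x_i|\le|y_i|$. Its *corners* are the strings $z_1\cdots z_d$ with $z_i\in\{x_i,y_i\}$. Its *top* is $y_1\cdots y_d$. The 0-box has the single corner $\varepsilon$. □

Each $y_i$ is nonempty. Replacing one or more of the $y_i$ by the corresponding $x_i$ always changes a corner: either the length drops, or the factors stay aligned and one of them differs.

**Definition 4.** A code $X$ has *order at most $s$* iff the following holds for all strings $u_0,u_1,v_0,v_1$ and every $s$-box with top $y$. If $u_izv_j\in X^*$ for all $i,j$ and all corners $z$, then the square $(u_iy)v_j$ is resolved. The class of such codes is denoted by $\mathcal{G}_s$. □

Absorbing $y_1$ into $u_0,u_1$ shows that $\mathcal{G}_s\subseteq\mathcal{G}_{s+1}$. By Lemma 2, each $\mathcal{G}_s$ is closed under subsets.

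**Lemma 3.** Let $X$ be bifix, and let $Z_0,\ldots,Z_r$ be sets of strings with $Z_0\cdots Z_r\subseteq X^*$. Whether a given position of $z_i\in Z_i$ is a boundary of $z_0\cdots z_r$ does not depend on the other factors $z_j\in Z_j$. In particular, a square $(u_iy)v_j$ in $X^*$ is resolved if some position of $y$ is a boundary of $u_0yv_0$.

*Proof:* A position is a boundary iff the part on its left is in $X^*$, so we may change the factors on its right. Symmetrically, we may then change those on its left. For the last assertion, apply this to $\{u_0,u_1\}\{y\}\{v_0,v_1\}$. □

**Lemma 4.**

(1) Free bases, strict prefix codes and strict suffix codes belong to $\mathcal{G}_0$.

(2) A bifix code whose words have length at most $s+1$ belongs to $\mathcal{G}_s$.

(3) The composition of $X\in\mathcal{G}_s$ with $Y\in\mathcal{G}_0$ belongs to $\mathcal{G}_s$.

*Proof:* (1) Both sides of equation (2) are mapped by $\varphi$ to $u_0u_1^{-1}$. This settles free bases.

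Let $X$ be strict prefix, and cancel the common initial codewords of two strings in $X^*$. The remainders have no common first symbol. Hence the longest common prefix and both remainders lie in $X^*$. Given a square, write $v_j=zv'_j$ with $z$ the longest common prefix of $v_0,v_1$. Then $u_iz$ and $v'_j$ lie in $X^*$. Strict suffix codes are symmetric.

(2) The top of an $s$-box has at least $s+1$ positions, so one of them is a boundary. Apply Lemma 3.

(3) Take a configuration as in Definition 4 inside $\varphi(Y)^*\subseteq X^*$. Its square is resolved over $X$, so its preimage under $\varphi$ is a square in $Y^*$. Resolve that square over $Y$ and apply $\varphi$. □

**Example 1.** The class $\mathcal{G}_0$ lacks the coarsest codes required in [14]. Both $\{a,ab\}$ and $\{a,ba\}$ belong to it and factorize $S=\{a,aba,ababa\}$. Every nonempty string generated by both codes begins and ends with $a$. Since $aa$ does not occur in $S$, a coarsest code would contain $S$. But then the square $\{a,aba\}\{\varepsilon,ba\}$ would violate (2). □

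**Example 2.** The code $X=\{aa,ab,b\}$ has no finite order. All strings over $\{a,b\}$ ending in $b$ are in $X^*$. Take $u_0=\varepsilon$, $u_1=a$, $v_0=b$, $v_1=ab$ and $(x_i,y_i)=(bb,aa)$. Counting occurrences of the codeword $ab$ shows that (2) fails. □

The next two lemmas are the key to identification. Neither depends on the number or the lengths of the codewords.

**Lemma 5.** Let $X\in\mathcal{G}_s$ and $d\ge2s+3$. If all corners of a $d$-box other than the top lie in $X^*$, then so does the top.

*Proof:* By appending $y_{2s+4}\cdots y_d$ to both strings of pair $2s+3$, we may assume $d=2s+3$. For $a,b,c\in\{0,1\}$, define a corner $w_{abc}$ as follows. The bits $a,b,c$ select from pairs $1$, $s+2$, $2s+3$, where 0 selects $x$ and 1 selects $y$. All other pairs contribute $y$. Put $\omega_{abc}=\varphi^{-1}(w_{abc})$ for $abc\ne111$.

Fix any one bit to 0. The remaining four strings form a square, and at least $s$ other pairs lie between its two varying pairs. Varying these never produces the top, so the square is resolved. Let

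$$(\alpha_0,\alpha_1)=\lambda(\omega_{000},\omega_{100}),\qquad(\gamma_0,\gamma_1)=\rho(\omega_{000},\omega_{001}).$$

Applying Lemma 2 to the squares $b=0$, $c=0$ and $a=0$ gives strings $\mu,\sigma,\tau$ with

$$\omega_{000}=\alpha_0\mu\gamma_0,\qquad\omega_{a10}=\alpha_a\sigma,\qquad\omega_{01c}=\tau\gamma_c .$$

Thus $\omega_{010}$ has prefix $\alpha_0$ and suffix $\gamma_0$. These do not overlap, because

$$|w_{010}|\ \ge\ |w_{000}|\ \ge\ |\varphi(\alpha_0)|+|\varphi(\gamma_0)|.$$

Hence $\omega_{010}=\alpha_0\mu'\gamma_0$, $\omega_{110}=\alpha_1\mu'\gamma_0$ and $\omega_{011}=\alpha_0\mu'\gamma_1$ for some $\mu'\in\Gamma^*$. Computing in $F(\Sigma)$, we obtain

$$w_{111}=w_{110}w_{010}^{-1}w_{011}=\varphi(\alpha_1\mu'\gamma_1)\in X^*.\qquad\square$$

From now on, put $D=(s+1)\max\{k+1,2\}$.

**Lemma 6.** Let $L\in\mathcal{C}(\mathcal{R}ev_k,\mathcal{G}_s)$. If all corners of a $(D+1)$-box other than the top lie in $L$, then so does the top.

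*Proof:* Since $\mathcal{R}ev_0\subseteq\mathcal{R}ev_1$, we may assume $k\ge1$. Write $L=\varphi(K)$ with $K\in\mathcal{R}ev_k$ and $X\in\mathcal{G}_s$. By Lemma 5, all corners lie in $X^*$.

Let the bits of $t\in\{0,1\}^{k+2}$ select from the pairs $1,s+2,2s+3,\ldots,D+1$, and let all other pairs contribute $y$. Let $f(t)\in\Gamma^*$ be the preimage of this corner. Consecutive selected pairs are separated by $s$ other pairs. So, wherever we split $t$ into a left part $t'$ and a right part $t''$, Definition 4 and Lemma 2 give

$$f(t'_0t''_0)f(t'_1t''_0)^{-1}=f(t'_0t''_1)f(t'_1t''_1)^{-1} \tag{3}$$

for all choices $t'_0,t'_1,t''_0,t''_1$.

We claim that any $f:\{0,1\}^r\to\Gamma^*$ satisfying these identities has the form

$$f(t_1\cdots t_r)=\psi_1(t_1)\cdots\psi_r(t_r),\qquad\psi_j:\{0,1\}\to\Gamma^*.$$

This is trivial for $r=1$. For $r>1$, (3) shows that $\lambda(f(0t''),f(1t''))$ is a fixed pair $(\psi_1(0),\psi_1(1))$. Hence $f(at'')=\psi_1(a)f'(t'')$ for a map $f'$ into $\Gamma^*$. Since $f'(t'')=\psi_1(0)^{-1}f(0t'')$, the map $f'$ also satisfies (3). The claim follows by induction.

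Changing the $j$-th bit from 1 to 0 changes the corner and does not lengthen it. Thus $\psi_j(0)\ne\psi_j(1)$ and $|\varphi(\psi_j(0))|\le|\varphi(\psi_j(1))|$, which forces $\psi_j(1)\ne\varepsilon$. Therefore $\mu=\psi_2(1)\cdots\psi_{k+1}(1)$ has length at least $k$. The three strings $\psi_1(a)\,\mu\,\psi_{k+2}(c)$ with $ac\ne11$ are in $K$. By (1), so is the fourth. □

## 4 Identification Algorithm

We first associate a finite set of strings with a DFA $M$. Delete the states that lie on no accepting path, and let $q_0$ be the initial state. Write $\langle p,q\rangle$ for the least string leading from $p$ to $q$, when one exists. Write $\langle p\rangle$ for the least string leading from $p$ to a final state. A *$j$-route ending in $q_j$* is a string

$$\langle q_0,p_1\rangle a_1\,\langle q_1,p_2\rangle a_2\cdots\langle q_{j-1},p_j\rangle a_j,$$

where each $(p_i,a_i,q_i)$ is a transition. For $d\ge0$, the set $T_d(M)\subseteq L(M)$ consists of

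- the strings $r\langle q\rangle$, where $r$ is a $d$-route ending in $q$;
- the strings $r\langle q,f\rangle$, where $r$ is a $j$-route ending in $q$, $j<d$, and $f$ is final.

If $L(M)=\emptyset$, let $T_d(M)=\emptyset$.

The algorithm uses $T=T_D$. It runs LSTAR as though the sample itself were the target, and stops at the first proposal that the sample justifies. It never searches for a code.

**Identification Algorithm $\mathcal{A}_T$**
**Input:** a positive presentation of a target language
**Output:** a sequence of DFAs
**Procedure**

```
begin
  S := ∅;
  repeat (forever)
    read the next example and add it to S;
    output INFER(S)
end

function INFER(S)
  start LSTAR over alph(S);
  repeat
    if LSTAR asks about a string w then answer "yes" iff w ∈ S fi
    if LSTAR proposes a DFA M then
      E := (S − L(M)) ∪ (T(M) − S);
      if E = ∅ then return M
      else give the least string of E as a counterexample fi
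    fi
```

### 4.1 Correctness of the Identification Algorithm

**Lemma 7.** If $M$ has $n$ states and $m$ transitions, then $T_d(M)$ has at most $2(m+1)^d$ strings, each of length at most $(d+1)n$. For fixed $d$ it is computable in polynomial time. Every $w\in L(M)-T_d(M)$ is the top of a $(d+1)$-box whose other corners are in $L(M)$ and are smaller than $w$.

*Proof:* There are at most $m^j$ $j$-routes, and at most $m+1$ states remain after the deletion. So $|T_d(M)|\le m^d+(m+1)\sum_{j<d}m^j\le2(m+1)^d$. The least strings have length less than $n$ and are found by breadth-first search.

Let $w\in L(M)-T_d(M)$. Suppose that $w=y_1\cdots y_jw'$, where $j<d$ and $y_1\cdots y_j$ is a $j$-route ending in $q_j$. Since $w\notin T_d(M)$, the string $w'$ is not the least string from $q_j$ to the state it reaches. Let $y_{j+1}$ be the shortest prefix of $w'$ with this property, and let $q_{j+1}$ be the state it reaches. By minimality, $y_{j+1}$ has the form $\langle q_j,p\rangle a$, so $y_1\cdots y_{j+1}$ is a $(j+1)$-route. Put $x_{j+1}=\langle q_j,q_{j+1}\rangle$.

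After $d$ steps, let $y_{d+1}$ be the rest of $w$, and put $x_{d+1}=\langle q_d\rangle$. These differ because $w\notin T_d(M)$. Every $x_i$ is smaller than $y_i$, and all corners are accepted. □

Call $T$ a *test operator* for a class $\mathcal{C}$ if, for every DFA $M$, it computes in polynomial time a set $T(M)\subseteq L(M)$ such that

$$T(M)\subseteq L\ \Longrightarrow\ L(M)\subseteq L\qquad\text{for all }L\in\mathcal{C}.$$

Here $L(M)$ need not belong to $\mathcal{C}$.

**Lemma 8.** $T_D$ is a test operator for $\mathcal{C}(\mathcal{R}ev_k,\mathcal{G}_s)$.

*Proof:* Suppose that $T_D(M)\subseteq L$ and that $w$ is the least string of $L(M)-L$. By Lemma 7, $w$ is the top of a $(D+1)$-box whose other corners lie in $L$. This contradicts Lemma 6. □

Let $T$ be any test operator for $\mathcal{C}$, and let $L\in\mathcal{C}$. We define the *ideal run* of LSTAR over $\mathrm{alph}(L)$. Membership queries are answered according to $L$. A proposal $M$ is answered by the least string of

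$$E_L(M)=(L-L(M))\cup(T(M)-L).$$

Every string of this set is a counterexample for $L$. By the property of $T$, the set is empty only if $L(M)=L$. Hence the ideal run ends with the minimal DFA of $L$.

Let $S_L$ consist of all strings of $L$ that occur in the ideal run as a query, as a counterexample, or as a member of $T(M)$ for a proposal $M$. For each symbol of $\mathrm{alph}(L)$, add a shortest string of $L$ containing it.

**Lemma 9.** If $S_L\subseteq S\subseteq L$, then INFER($S$) reproduces the ideal run.

*Proof:* The alphabets agree. Suppose that the runs have agreed so far. The next query, if there is one, is in $S$ iff it is in $L$. For a proposal $M$, we have $T(M)-S=T(M)-L$ and $S-L(M)\subseteq L-L(M)$. So $E\subseteq E_L(M)$. If $E_L(M)$ is nonempty, its least string lies in $T(M)-L$ or in $S_L-L(M)$, and hence in $E$. The two runs therefore take the same next step. □

### 4.2 Time and Data Analysis of the Identification Algorithm

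**[Time for Updating a Conjecture]** Since $T(M)\subseteq L(M)$, every string of $E$ is a true counterexample for the finite language $S$. Thus INFER($S$) performs an initial part of a legitimate run of LSTAR with target $S$, and returns at the latest when $L(M)=S$. The minimal DFA of $S$ has at most $\|S\|+1$ states. So all proposals and counterexamples have polynomial size, and by Proposition 1 the time is polynomial in $\|S\|$.

**[The Amount of Data]** Let the minimal DFA of $L$ have $n$ states. In the ideal run, a nonempty difference $L-L(M)$ contains a string shorter than $n^2$. The strings of $T(M)$ also have polynomial length. Hence the ideal run takes polynomial time, and $\|S_L\|$ is polynomial in the size of $L$.

Together with Lemma 9, this proves the following.

**Lemma 10.** Every class of regular languages with a test operator $T$ is efficiently identifiable by $\mathcal{A}_T$. □

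In [14] a target is represented by an automaton and a code. For codes of bounded order, the minimal DFA is only polynomially larger than this representation.

**Lemma 11.** Fix $s$. Let $X\in\mathcal{G}_s$ be nonempty, let $N=\|X\|$, and let $K$ have a DFA with $n$ states. Then $\varphi(K)$ has a DFA with $O(nN^{2s+4})$ states.

*Proof:* The *flower automaton* of $X$ has a root and, for each $x\in X$, a separate cycle through the root labelled $x$. Since $X$ is a code, distinct paths with the same endpoints have distinct labels.

Call a nonempty string *undecided* if it is a prefix both of a string in $xX^*$ and of a string in $x'X^*$, for distinct $x,x'\in X$. It then labels two paths from the root that start along the cycles of $x,x'$, with a common first symbol $a$, and end in states $p,p'$.

Fix $x,x',p,p'$. Drop the first transitions, and regard such a pair of paths as a string of pairs of equally labelled transitions. These strings form the language of a DFA $P$ with at most $N^2$ transitions. Distinct strings of $L(P)$ have distinct labels.

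We claim that $L(P)=T_s(P)$. Otherwise Lemma 7 gives an $(s+1)$-box with all corners in $L(P)$. Its labels form a box $(x_0,y_0),\ldots,(x_s,y_s)$ over $\Sigma$. Let $v_0,v_1$ label paths from $p,p'$ to the root. Every corner $z$ satisfies $azv_0\in xX^*$ and $azv_1\in x'X^*$. With $u_0=ax_0$ and $u_1=ay_0$, Definition 4 gives

$$u_iy_1\cdots y_sv_j=u'_iv'_j,\qquad u'_i,v'_j\in X^*.$$

For each $i$, the strings with $j=0$ and $j=1$ have different first codewords. So $u'_0=u'_1=\varepsilon$. This implies $x_0=y_0$, a contradiction. Thus there are at most $2N^4(N^2+1)^s$ undecided strings.

Now let $u$ be a prefix of a string in $X^*$. Take the longest $\alpha$ such that $\varphi(\alpha)$ is a prefix of $u$ and $\alpha$ is a prefix of $\varphi^{-1}(uv)$ whenever $uv\in X^*$. Write $u=\varphi(\alpha)r$. If $r$ is neither empty nor undecided, all strings $rv\in X^*$ have the same first codeword. By the maximality of $\alpha$, the string $r$ is a proper prefix of that codeword. So $r$ has $O(N^{2s+4})$ possible values. Finally, the left quotients satisfy $u^{-1}\varphi(K)=r^{-1}\varphi(\alpha^{-1}K)$, and their number is as claimed. □

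We can now state the first main result.

**Theorem 1.** For fixed $k,s\ge0$, the class $\mathcal{C}(\mathcal{R}ev_k,\mathcal{G}_s)$ is efficiently identifiable. Every conjecture contains the sample and is contained in the target. For a target $\varphi(K)$ with code $X$, the characteristic set is also polynomial in $\|X\|$ and the number of states of a DFA for $K$.

*Proof:* Use Lemmas 8, 10 and 11. A returned DFA satisfies $T_D(M)\subseteq S\subseteq L(M)$, so Lemma 8 gives the containment in the target. □

Say that a set $S\subseteq L$ *determines* $L$ if $L$ is the least member of $\mathcal{C}(\mathcal{R}ev_k,\mathcal{G}_s)$ containing $S$. The characteristic sets above may be polynomially larger than the smallest determining sets. For the latter, the exponent $D$ is exact.

**Theorem 2.** Fix $k,s\ge0$. Every language of $\mathcal{C}(\mathcal{R}ev_k,\mathcal{G}_s)$ accepted by a DFA with $m$ transitions is determined by at most $2(m+1)^D$ examples. Over growing alphabets, there are such languages whose determining sets, and whose characteristic sets for any algorithm for this class, have $\Omega(m^D)$ elements.

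*Proof:* The upper bound follows from Lemmas 7 and 8. For the lower bound, take disjoint alphabets $A_1,\ldots,A_D$ of size $q$. We give a language $L$ with $q^D$ strings and $O(q)$ transitions such that $L$ and every $L-\{w\}$ belong to the class. Then only $L$ determines $L$, and Lemma 1 applies.

For $k\ge1$, let $L=A_1\cdots A_D$. The code of all strings of length $s+1$ is in $\mathcal{G}_s$ by Lemma 4(2). Every subset of $L$ decodes to a set of strings of length $k+1$. Such a set satisfies (1), since the premises force $\alpha_0=\alpha_1=\varepsilon$ or $\gamma_0=\gamma_1=\varepsilon$.

For $k=0$, let $U=A_1\cdots A_{s+1}$ and $V=A_{s+2}\cdots A_D$. Let $g$ be a string of $s+1$ distinct new symbols, and put $L=UgV\in\mathcal{SZ}$. Fix $u\in U$ and $v\in V$. In the code $U\cup V\cup\{g\}$, replace $u$ by $ug$ and $v$ by $gv$. This is a composition with a free basis, so the new code is in $\mathcal{G}_s$ by Lemma 4. Consider the automaton with initial state 0, final state 3, and transitions

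$$0\xrightarrow{U-\{u\}}1\xrightarrow{\ g\ }2\xrightarrow{V-\{v\}}3,\qquad0\xrightarrow{\ ug\ }2,\qquad1\xrightarrow{\ gv\ }3 .$$

It uses each codeword once and spells $L-\{ugv\}$. □

## 5 Classes of Codes That Admit Efficient Identification

In this section, $\mathcal{L}$ is any class with $\mathcal{SZ}\subseteq\mathcal{L}\subseteq\mathcal{R}ev_k$ for some $k$.

**Definition 5.** A code $Y$ *embeds* in a code $X$ iff some nonerasing morphism maps $Y$ injectively into $X$. A class of codes is *hereditary* iff it contains every code that embeds in one of its members. □

For example, the classes of bifix codes, strict prefix codes and free bases are hereditary. So are the classes defined by a bound on the number or the length of the codewords.

**Definition 6.** The *interval code* $I_n$ is the bifix code

$$I_n=\{\,a_i\,b_{i+1}\cdots b_{j-1}\,c_j\mid1\le i<j\le n\,\},$$

where all the $a_i,b_i,c_i$ are distinct symbols. □

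**Lemma 12.** Let $n\ge2$. If $I_n$ does not embed in a bifix code $X$, then $X$ has order at most $2n^4$.

*Proof:* Let $s=2n^4$, and suppose that $u_0,u_1,v_0,v_1$ and an $s$-box with top $y$ violate Definition 4. Apply Lemma 3 to

$$\{u_0\}\{x_1,y_1\}\cdots\{x_s,y_s\}\{v_0\}.$$

We may then speak of the boundaries of each factor, independently of the others. The square is unresolved, so no position of $y$ is a boundary. Hence no $y_i$ has a boundary, and neither end of any $x_i$ is a boundary.

Let $u$ be the part of $u_0$ after its last boundary, and let $v$ be the part of $v_0$ before its first boundary. Both are nonempty. There is a set $J$ of $n^4$ indices for which one of the following cases holds.

*Case 1: every $x_i$ with $i\in J$ has a boundary.* Let $P_i$ be the part of $x_i$ after its last boundary, and let $Q_i$ be the part before its first boundary. Then $0<|P_i|,|Q_i|<|y_i|$.

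*Case 2: no $x_i$ with $i\in J$ has a boundary.* Put $z_t=x_t$ for $t\in J$ and $z_t=y_t$ otherwise. Let $P_i=uz_1\cdots z_i$ and $Q_i=z_i\cdots z_sv$.

In both cases, for $i<j$ in $J$, the string

$$W_{ij}=P_i\,y_{i+1}\cdots y_{j-1}\,Q_j$$

lies between consecutive boundaries of $u_0zv_0$ for a suitable corner $z$. So $W_{ij}\in X$. Moreover,

$$W_{ij}\ne W_{ij'}\ \ (j\ne j'),\qquad W_{ij}\ne W_{i'j}\ \ (i\ne i'). \tag{4}$$

In Case 1 this holds because the lengths differ. In Case 2 one string arises from the other by replacing some of the $y_t$ by $x_t$.

We choose $i_1<\cdots<i_n$ in $J$ so that all strings $W_{i_pi_q}$ are distinct. Suppose that $r<n$ indices have been chosen. By (4), the $r$ strings contributed by a later index are distinct from each other. Also by (4), at most $r\binom r2<n^3$ later indices repeat a string already obtained. So one of the next $n^3$ elements of $J$ can be taken, and $n^4$ elements suffice.

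Define a nonerasing morphism on $\mathrm{alph}(I_n)$ by

$$a_p\mapsto P_{i_p}\,y_{i_p+1}\cdots y_{i_{p+1}-1},\qquad b_p\mapsto y_{i_p}\cdots y_{i_{p+1}-1},\qquad c_p\mapsto Q_{i_p}.$$

It sends $a_pb_{p+1}\cdots b_{q-1}c_q$ to $W_{i_pi_q}$. Thus $I_n$ embeds in $X$. □

**Theorem 3.** Let $\mathcal{SZ}\subseteq\mathcal{L}\subseteq\mathcal{R}ev_k$, and let $\mathcal{X}$ be a hereditary class of bifix codes. The following are equivalent.

(a) $\mathcal{C}(\mathcal{L},\mathcal{X})$ is efficiently identifiable.

(b) $I_n\notin\mathcal{X}$ for some $n\ge2$.

(c) $\mathcal{X}\subseteq\mathcal{G}_s$ for some $s$.

If these conditions fail, then for every $n$ some target with $O(n)$ symbols and transitions has no characteristic set with fewer than $2^n$ elements.

*Proof:* Lemma 12 gives (b)⇒(c), and Theorem 1 gives (c)⇒(a). Suppose that $\mathcal{X}$ contains all interval codes. Consider

$$L=e'_0\,\{e_1e'_1,\,f_1f'_1\}\cdots\{e_ne'_n,\,f_nf'_n\}\,e_{n+1},$$

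where all symbols are distinct. It has $2^n$ strings and a DFA with $4n+2$ transitions. The strings

$$w_{ij}=e'_i\,f_{i+1}f'_{i+1}\cdots f_{j-1}f'_{j-1}\,e_j\qquad(0\le i<j\le n+1)$$

form a code. This code embeds in $I_{2n+2}$ by $e'_i\mapsto a_{2i+1}$, $f_t\mapsto b_{2t}$, $f'_t\mapsto b_{2t+1}$, $e_j\mapsto c_{2j}$. So it belongs to $\mathcal{X}$.

Take the automaton on states $0,\ldots,n+1$, with initial state 0 and final state $n+1$, that has a transition from $i$ to $j$ for each codeword $w_{ij}$. It spells $L$. Deleting the transition from 0 to $n+1$ removes exactly the string $w_{0,n+1}$. Exchanging the two alternatives at suitable indices lets us remove any other single string instead. Thus $L$ and all $L-\{w\}$ lie in $\mathcal{C}(\mathcal{SZ},\mathcal{X})$. Lemma 1 gives the lower bound, so (a) fails. □

We next allow arbitrary codes, and require that the extension can be repeated.

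**Definition 7.** A class $\mathcal{X}$ of codes is *iterable* iff it is hereditary, is closed under composition, and contains $X\cup\{e\}$ whenever $X\in\mathcal{X}$ and $e$ is a symbol outside $\mathrm{alph}(X)$. □

**Lemma 13.** $\mathcal{G}_0$ is iterable.

*Proof:* An embedding sends a square to a square with the same decoded strings, up to renaming. So heredity follows from Lemma 2. Closure under composition is Lemma 4(3).

Take a square in $(X\cup\{e\})^*$. From each $u_i$ remove the prefix ending at its last $e$, if there is one. From each $v_j$ remove the suffix starting at its first $e$, if there is one. The removed parts lie in $(X\cup\{e\})^*$, and the remainders form a square in $X^*$. Resolve it and restore the removed parts. □

**Theorem 4.** Let $\mathcal{SZ}\subseteq\mathcal{L}\subseteq\mathcal{R}ev_k$, and let $\mathcal{X}$ be an iterable class containing all four-word free bases. Then $\mathcal{C}(\mathcal{L},\mathcal{X})$ is efficiently identifiable iff $\mathcal{X}\subseteq\mathcal{G}_0$. Otherwise the exponential lower bound of Theorem 3 holds.

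*Proof:* Sufficiency is Theorem 1. Suppose that $X\in\mathcal{X}$ has an unresolved square $u_iv_j$, with decoded strings $\omega_{ij}\in\Gamma^*$. Add new symbols $e_0,e_1,f_0,f_1$ to both $X$ and $\Gamma$, and put $h_{ij}=e_i\omega_{ij}f_j$.

The set $\Gamma\cup\{e_0,h_{00},h_{01},h_{10}\}$ is a basis of the free group on the enlarged alphabet, since we can solve successively for $f_0,f_1,e_1$. By Lemma 2,

$$h_{00}h_{10}^{-1}h_{11}h_{01}^{-1}=e_0\,\omega_{00}\omega_{10}^{-1}\omega_{11}\omega_{01}^{-1}\,e_0^{-1}$$

is a nontrivial element of $F(\Gamma\cup\{e_0\})$. So the four strings $h_{ij}$ generate a free group of rank 4, and hence form a free basis. By composition, $\{e_iu_iv_jf_j\mid i,j\in\{0,1\}\}\in\mathcal{X}$.

Write $B_t=\{a_1,\ldots,a_t\}\{b,b'\}$. By heredity, $B_2\in\mathcal{X}$. Suppose that $B_t\in\mathcal{X}$. The code

$$\{g,a_{t+1}\}\{b,b'\}\ \cup\ \{a_1,\ldots,a_t\},$$

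with $g$ a new symbol, is a copy of $B_2$ with symbols added, so it is in $\mathcal{X}$. Let $[w]$ denote the base symbol for its codeword $w$. Compose it with

$$\{[a_1],\ldots,[a_t]\}\{[gb],[gb']\}\ \cup\ \{[a_{t+1}b],[a_{t+1}b']\},$$

which is a copy of $B_t$ with two symbols added. The result is $\{a_1g,\ldots,a_tg,a_{t+1}\}\{b,b'\}$, in which $B_{t+1}$ embeds. Thus every $B_t$ is in $\mathcal{X}$.

Let $R_n=\{b_1,b'_1\}\cdots\{b_n,b'_n\}$. Then $R_2$ is a copy of $B_2$, and $R_{n+1}$ is the composition of $R_n\cup\{b_{n+1},b'_{n+1}\}$ with a copy of $B_{2^n}$. So every subset of every $R_n$ is a code in $\mathcal{X}$, and hence a language in $\mathcal{C}(\mathcal{SZ},\mathcal{X})$. The language $R_n$ has $2^n$ strings and a DFA with $2n$ transitions. Apply Lemma 1. □

## 6 Examples of Applications

**Repeated extension.** By Lemma 4, $\mathcal{C}(\mathcal{R}ev_k,\mathcal{G}_0)$ is closed under further encoding by codes in $\mathcal{G}_0$. We may therefore alternate strict prefix codes, strict suffix codes and free bases any number of times, without changing the algorithm or its exponent. The free bases include all two-word codes, and arbitrarily large codes over two symbols such as $\{a^iba^i\mid0\le i\le n\}$.

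**Large random vocabularies.** Fix $\Sigma$ with $|\Sigma|\ge2$, and fix $0<\eta<1$. Put each string of length at most $\ell$ into a set $W$ independently with probability $|\Sigma|^{-\eta\ell}$. For a new symbol $e$, the code $eWe$ is bifix, and its expected number of words is $\Theta(|\Sigma|^{(1-\eta)\ell})$. The code $I_n$ has at most $3n$ symbols, so the expected number of its embeddings in $eWe$ is at most

$$(|\Sigma|+2)^{3n(\ell+2)}\;|\Sigma|^{-\eta\ell\binom n2}.$$

For a sufficiently large constant $n$, this tends to 0 as $\ell\to\infty$. By Lemma 12, with probability tending to 1 the code lies in one fixed class $\mathcal{G}_s$, and Theorem 1 applies.

**Arbitrary codes with few words.** Let $\mathcal{X}_{\le t}$ be the class of all codes with at most $t$ words. We use two known polynomial-time procedures. The Sardinas–Patterson test decides whether a finite set is a code [4]. Tzeng's algorithm [12] decides whether two unambiguous automata are equivalent, and otherwise returns a distinguishing string shorter than their total number of states.

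**Theorem 5.** For fixed $k,s,t$, the class $\mathcal{C}(\mathcal{C}(\mathcal{R}ev_k,\mathcal{G}_s),\mathcal{X}_{\le t})$ is efficiently identifiable, with targets measured by their minimal DFAs. In particular, so is $\mathcal{C}(\mathcal{R}ev_k,\mathcal{X}_{\le t})$.

*Proof:* By Lemma 10, it suffices to give a test operator. For a DFA $M$, we collect $T(M)$ by a recursive procedure on a code $Y$, starting from $Y=\emptyset$. Compare $M$ with the product of $M$ and the flower automaton of $Y$, using Tzeng's algorithm.

- If $L(M)\subseteq Y^*$, take a coding morphism $\chi$ for $Y$. Build the DFA $M_Y$ for $\chi^{-1}(L(M))$ on the states of $M$, and add $\chi(T_D(M_Y))$ to $T(M)$.
- Otherwise add the returned string $w\in L(M)-Y^*$. If $|Y|<t$, recurse on every code $Y\cup\{z\}$ such that $z\notin Y$ is a factor of $w$.

The depth is at most $t$, so the time is polynomial. Clearly $T(M)\subseteq L(M)$.

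Suppose that $T(M)\subseteq\varphi(L')$, where $L'\in\mathcal{C}(\mathcal{R}ev_k,\mathcal{G}_s)$ and $\varphi$ is a coding morphism for $X\in\mathcal{X}_{\le t}$. Choose a call with $Y\subseteq X$ and $|Y|$ maximal. If this call were of the second kind, then $w\in X^*-Y^*$ would have a factor in $X-Y$, contrary to maximality. So it is of the first kind.

After renaming the symbols of $L'$, we may take $\chi$ to be a restriction of $\varphi$. Injectivity gives $T_D(M_Y)\subseteq L'$. By Lemma 8, $L(M_Y)\subseteq L'$, and hence $L(M)\subseteq\varphi(L')$. □

## 7 Conclusions

For fixed $k$ and $s$, the $k$-reversible languages remain efficiently identifiable from positive data under an unknown code of order at most $s$, however many words it has. Bounded order is the exact condition for hereditary classes of bifix codes. Order 0 is the exact condition for iterable classes containing the four-word free bases.

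Two questions remain open. The first is to classify hereditary classes of arbitrary codes, where Example 2 and Theorem 5 show that bounded order is not necessary. The second is whether a suitable code and base automaton can also be recovered in polynomial time, since our algorithm returns only the minimal DFA of the target.
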